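# Does Adversarial Transferability Indicate a One-Dimensional Backbone?

Claude

*Autonomous unpublished manuscript*

## Abstract

The bound of Anonymous (2020) from adversarial to knowledge transferability is small only when the Jacobians of two models are nearly of rank one and nearly aligned. We ask what such models look like. We show that, on every data distribution, they are close to two Lipschitz heads on a shared Lipschitz backbone whose feature space is a tree. For two scalar models whose attacks have squared cosine at least $\tau$ throughout the unit ball, the mean squared error is $O((1-\tau)^{1/5})$. The constant depends on neither the input dimension nor the distribution, and the exponent $1/5$ is optimal. We also prove a polynomial bound, free of the input dimension, for any number of outputs.

## 1 Introduction

Anonymous (2020) compares a source model $f_S$ and a target model $f_T$ through their strongest infinitesimal attacks. The main bound of that paper involves the squared cosine $\tau_1$ between the attacks and the singular value ratios $\lambda_{f_S},\lambda_{f_T}$ of the Jacobians. It improves on the trivial bound only if $5(\lambda_{f_S}+\lambda_{f_T})^2<1$.

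When the ratios are small and the attacks align, both models respond at each input to essentially one direction. This direction may turn arbitrarily fast as the input moves. *Must the models nevertheless be computed, approximately, from a single one-dimensional feature?* We show that they must. Our contributions are as follows.

- For a model with two outputs and singular value ratio $\lambda$, we construct a one-dimensional backbone with mean squared error $O(\lambda^{2/5})$, for *every input dimension and every distribution*. A pair of scalar models is a special case.
- For $d$ outputs, we obtain error $O(d^2\lambda^{1/4})$.
- We prove that the two-output rate is *optimal up to one logarithm*.

## 2 Related Work

**Transferability.** Anonymous (2020) and its later version (Liang et al., 2021) bound the loss of an affine head placed on $f_S$. We study the structure that their hypotheses force on both models.

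**Low-dimensional features.** Jacot (2023) distinguishes the rank of a network's Jacobian from the width of its narrowest bottleneck. Bigoni et al. (2022) bound the error of nonlinear features by gradient misalignment, assuming Poincaré inequalities for the data. We assume only that the data are bounded.

**Maps of rank one.** A Lipschitz map on a cube has rank at most one almost everywhere exactly when it factors through a metric tree (Wenger & Young, 2014; Esmayli & Hajłasz, 2021). The closest results to ours concern the stability of this property. Zapolsky (2010) treats two functions on a surface. David & Schul (2021) show that maps of small mapping content are uniformly close to maps through trees, with a modulus depending on the input dimension. In the uniform norm, such dependence is unavoidable under our hypothesis (Proposition 2). To our knowledge, no dimension-free bound was known.

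## 3 Adversarial Transferability vs. One-Dimensional Backbones

We state the problem, recall the metrics in subsection 3.1, and give the upper bounds in subsection 3.2. Proofs are in the appendix.

**Notations.** $\mathbb B$ is the closed unit ball of $\mathbb R^n$ and $|\cdot|$ is the Euclidean norm. For a distribution $\mathcal D$ on $\mathbb B$, let $\|f\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}|f(x)|^2$. The two largest singular values of the Jacobian $Df(x)$ are $\sigma_1(x)\ge\sigma_2(x)$. The letters $C,c$ denote positive absolute constants.

**Setting.** Models are Lipschitz maps on $\mathbb B$, so ReLU networks are included.

**Definition 1 (Tree Model).** A *$K$-tree model* is a map $h=g\circ\phi$, where $T$ is a finite tree with a path metric, the *backbone* $\phi:\mathbb B\to T$ is $K$-Lipschitz, and the *head* $g:T\to\mathbb R^d$ is 1-Lipschitz.

For example, the margin vector $\big((x_i-\max_{j\ne i}x_j)_+\big)_{i\le3}$ on $\mathbb R^3$ is a tree model. Its backbone takes values in a tripod and records a class and a margin.

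**Problem 1.** *Given an $L$-Lipschitz model with a small singular value ratio, how well can an $O(L)$-tree model approximate it on $\mathcal D$?*

### 3.1 The Metrics

**Definition 2.** The *singular value ratio* $\lambda_f$ is the least $\lambda$ with $\sigma_2\le\lambda\sigma_1$ almost everywhere on $\mathbb B$. The *area dilation* of an $L$-Lipschitz model is $\kappa_f=\operatorname{ess\,sup}\sigma_1\sigma_2/L^2$.

**Definition 3.** The attack on $f$ at $x$ is a top right singular vector of $Df(x)$. Let $\tau_1(x)$ be the squared cosine between the attacks on $f_S$ and $f_T$, taken to be 1 if either Jacobian vanishes. Let $\tau=\operatorname{ess\,inf}_{\mathbb B}\tau_1(x)$.

We take these quantities over the whole ball. Values on the data alone cannot suffice, since any model can be made locally constant near a finite dataset by an arbitrarily small change.

**Proposition 1.** *We have $\kappa_f\le\lambda_f$, and every tree model has $\lambda_h=0$. If $f_S,f_T$ are $L$-Lipschitz, the $\sqrt2L$-Lipschitz model $f=(f_S,f_T)$ satisfies*
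$$\kappa_f\le\lambda_{f_S}+\lambda_{f_T}+\sqrt{1-\tau}.$$
*If both models are scalar, then $\lambda_f\le\sqrt{1-\tau}$.*

### 3.2 Adversarial Transferability Indicates a Shared Backbone

We begin with two outputs, where we can determine the exponent.

**Theorem 1.** *Let $f:\mathbb B\to\mathbb R^2$ be $L$-Lipschitz with $\kappa_f\le\lambda$, where $\lambda\in(0,1]$. For every distribution $\mathcal D$ on $\mathbb B$ there is a $10L$-tree model $h$ with*
$$\|f-h\|_{\mathcal D}^2\le CL^2\lambda^{2/5}.$$

For intuition, puncture the output plane along a fine lattice. The universal cover of the punctured plane is nearly a tree, and the curve $t\mapsto f(tx)$ selects a point in it. The difficulty is that a spike of negligible area can hook a puncture and change this point. We therefore let each puncture rotate according to a weighted area swept by the curve. For most inputs, every change of small area then becomes harmless at once.

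For more outputs we use a majority vote over nearby punctures.

**Theorem 2.** *Let $f:\mathbb B\to\mathbb R^d$, $d\ge2$, be $L$-Lipschitz with $\kappa_f\le\lambda\in(0,1]$. For every distribution $\mathcal D$ on $\mathbb B$ there is a $10L$-tree model $h$ with*
$$\|f-h\|_{\mathcal D}^2\le CL^2d^2\lambda^{1/4}.$$

Applying the theorems to $(f_S,f_T)$ and using Proposition 1 answers the question in the title.

**Corollary 1.** *Let $f_S,f_T$ be $L$-Lipschitz with $d$ outputs in total, and suppose $\lambda_{f_S}+\lambda_{f_T}+\sqrt{1-\tau}\le\lambda\in(0,1]$. For every $\mathcal D$ there are a $15L$-Lipschitz tree-valued backbone $\phi$ and 1-Lipschitz heads $g_S,g_T$ with*
$$\|f_S-g_S\circ\phi\|_{\mathcal D}^2+\|f_T-g_T\circ\phi\|_{\mathcal D}^2\le CL^2d^2\lambda^{1/4}.$$
*For scalar models with $\tau<1$, the bound improves to $CL^2(1-\tau)^{1/5}$.*

Neither smoothness nor the second metric $\tau_2$ of Anonymous (2020) is needed. The backbone depends on both models and on $\mathcal D$.

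## 4 Hard Instances

The exponent in Theorem 1 cannot be improved, whichever of $\kappa_f$, $\lambda_f$ or $\sqrt{1-\tau}$ is used, and whatever constant replaces 10.

**Theorem 3.** *For every $K\ge1$ there is $c_K>0$ with the following property. For every $\lambda\in(0,1/2]$ there are a dimension $n$, a distribution $\mathcal D$, and a 1-Lipschitz pair of scalar models $f=(f_S,f_T)$ with $\tau\ge1-\lambda^2$, such that every $K$-tree model $h$ has*
$$\|f-h\|_{\mathcal D}^2\ge c_K\,\frac{\lambda^{2/5}}{\log(1/\lambda)}.$$

In this instance the output traces curves with $k$ bumps, each of size about $1/k$ and with about $k^3$ possible heights. Ignoring the bumps costs $k^{-2}$. Following them forces the tree to branch at each bump before it sees the later ones. Each branching misplaces a fraction $k^{-3}$ of the data, and these fractions overlap little, so the cost is again about $k^{-2}$. The area dilation is about $k^{-5}$.

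It is also essential to average over the data.

**Proposition 2.** *For each $n\ge7$ there is a 1-Lipschitz $f:\mathbb B\to\mathbb R^2$ with $\kappa_f\le C/n$ and $\sup|f-h|\ge c$ for every tree model $h$.*

## 5 Conclusion

Models with small singular value ratios and aligned attacks are close to heads on one tree-valued feature, in any input dimension. For scalar pairs the optimal exponent is $1/5$ in $1-\tau$. For three or more outputs we do not determine the optimal exponent of $\lambda$, which lies between $1/4$ and $2/5$. Our backbones are existence results, and we make no claim that they can be learned efficiently.

## A Tools

**Extension.** A Lipschitz map from a subset of Euclidean space to a complete CAT(0) space extends to the whole Euclidean space with the same constant (Lang & Schroeder, 1997). We use two kinds of target. The first is a finite tree. The second is a truncated cone $\{(s,y):0\le s\le R,\ y\in Y\}$ with squared distance
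$$s^2+s'^2-2ss'\cos\min(\pi,d_Y(y,y')).$$
This cone is CAT(0) when $Y$ is a Euclidean box or a circle of length at least $2\pi$ (Bridson & Haefliger, 1999, II.3.14).

Let $\Delta=\{(a,a'):a,a'\ge0,\ a+a'\le1\}$.

**Lemma 1.** *Let $f$ be 1-Lipschitz with $\kappa_f\le\lambda$. For any $x,x'\in\mathbb B$ and $i\ne j$, the map $F(a,a')=(f_i,f_j)(ax+a'x')$ has $|\det DF|\le\lambda$ almost everywhere on $\Delta$.*

*Proof.* Replace the argument of $f$ by $(1-\epsilon)(ax+a'x')+v$. For almost every $v\in\epsilon\mathbb B$, the bound follows from Fubini's theorem and the chain rule. Let $\epsilon\to0$ and use the weak-$*$ continuity of Jacobian determinants in $W^{1,\infty}$. □

Fix a mesh $\delta>0$ and put $b=\delta\sqrt d$. Let $\mathbb W\subset\mathbb R^d$ be the set of points with at least two coordinates in $\delta\mathbb Z$. Let $\Pi:X\to\mathbb R^d\setminus\mathbb W$ be the universal cover, with the lifted length metric $\rho$.

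**Lemma 2.** *Let $f$ be 1-Lipschitz and let $\mathbb G\subset\mathbb B$ be nonempty. Suppose $\Lambda:\mathbb G\to X$ satisfies*
$$|\Pi\Lambda(x)-f(x)|\le b,\qquad \rho(\Lambda(x),\Lambda(x'))\le4|x-x'|+b.$$
*Then some 10-tree model has $|f-h|\le24b$ on $\mathbb G$ and $|f-h|\le13b+22$ on $\mathbb B$.*

*Proof.* An open grid cube together with its open facets is convex. Call its lifts *cells*. They have diameter at most $b$. Their adjacency graph is a tree: a cycle would give a loop crossing one lifted facet exactly once, which is impossible in a simply connected manifold.

Fix $o\in X$, and put $u=\rho(o,\cdot)$ and $w=3b$. We claim:

(∗) If $u(p)=u(q)=t$ and a path in $\{u\ge t\}$ joins $p$ to $q$, then $\rho(p,q)\le w$.

Take that path and paths of length at most $t+\epsilon$ from $o$ to $p$ and to $q$. The cells they meet form three pairwise intersecting subtrees, so one cell meets all three paths. On this cell $u\ge t-b$. Hence $p$ and $q$ are within $b+\epsilon$ of it, which proves (∗).

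We now use the layering construction of Chepoi & Dragan (2000). The vertices of level $j\ge0$ are the path components $V$ of $\{u\ge jw\}$. For $j\ge1$, join $V$ by an edge of length $w$ to the component of level $j-1$ containing it. Choose $p_V\in V$ with $u(p_V)=jw$. Following a nearly shortest path towards $o$ and applying (∗) gives
$$\rho(p,p_V)\le u(p)-jw+w\qquad(p\in V).\tag{1}$$
Set $g(V)=\Pi(p_V)$ and extend $g$ affinely along edges. By (1), $g$ is 2-Lipschitz.

The components containing $p$ form a path from the root. Let $\psi(p)$ be the point of height $(u(p)-w)_+$ on it. Comparing with the last vertex of this path gives $|\Pi-g\circ\psi|\le4w$.

Suppose a path of length $\ell$ joins $p$ to $q$, and $u$ has minimum $t$ on it. The two root paths then agree up to height $(t-w)_+$, so
$$\operatorname{dist}(\psi(p),\psi(q))\le u(p)+u(q)-2t\le\ell.$$
Thus $\psi$ is 1-Lipschitz.

On a maximal $b$-separated subset of $\mathbb G$, which is finite, $\psi\circ\Lambda$ is 5-Lipschitz. Extend it to a map $\phi$ from $\mathbb B$ to the finite subtree spanned by its values. After doubling the tree metric, $h=g\circ\phi$ is a 10-tree model. Its error on the separated set is at most $13b$, and $f-h$ is 11-Lipschitz. □

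## B Proof of Proposition 1

The first claim follows from $\sigma_1\le L$.

Let $h=g\circ\phi$. On the preimage of an open edge, $\phi$ is scalar and $Dh$ vanishes on $\ker D\phi$ almost everywhere. On the preimage of a vertex, $Dh=0$ almost everywhere. So $\lambda_h=0$.

For the pair, let $Q$ project onto the orthogonal complement of the attack on $f_S$, or of the attack on $f_T$ if $Df_S=0$. Then
$$\sigma_2(Df)\le\|Df_SQ\|+\|Df_TQ\|\le L\big(\lambda_{f_S}+\lambda_{f_T}+\sqrt{1-\tau}\big),$$
while $\sigma_1\le\sqrt2L$. For scalar models,
$$\sigma_1\sigma_2=|\nabla f_S||\nabla f_T|\sqrt{1-\tau_1(x)}\le\sigma_1^2\sqrt{1-\tau}.\qquad\square$$

## C Proof of Theorem 1

Normalize $L=1$ and $f(0)=0$, and identify $\mathbb R^2$ with $\mathbb C$. Put $\delta=\lambda^{1/5}$ and $r=\delta/4$. Here $\mathbb W=\delta\mathbb Z^2$. We may assume $\lambda$ is below an absolute constant, since otherwise $h=0$ suffices.

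**Step 1: rotating punctures.** The construction is modelled on the lift of a plane curve to the Heisenberg group. Let $(\varrho,\theta)$ be polar coordinates about the nearest lattice point, with $\theta\in\mathbb R/\mathbb Z$. Define the circles $\mathbb S=\{\varrho=r\}$ and the annuli $\mathbb A=\{|\varrho-r|<r/4\}$.

Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $(1/2,3/2)$ and equal to 1 on $[3/4,5/4]$. The smooth 1-form $\alpha=\chi(\varrho/r)\,d\theta$ satisfies
$$\alpha=d\theta\ \text{ on }\mathbb A,\qquad|\alpha|\le\frac1{\pi r},\qquad|d\alpha|\le\frac{C_1}{\delta^2}$$
for an absolute $C_1$. Put $\eta=C_1\lambda/\delta^2$, which we may assume is at most $1/100$. For $s\in[0,1)$ define
$$z(x)=s+\int_{f([0,x])}\alpha,\qquad J(y,z)=y-re^{2\pi iz},$$
where the integral is along $t\mapsto f(tx)$. The function $z$ is continuous. Moreover,
$$J(y,z)\in\mathbb W\iff y\in\mathbb S\ \text{ and }\ z\equiv\theta(y)\pmod 1.\tag{2}$$

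**Step 2: good inputs.** Call $x$ *good* if $z(tx)-\theta(f(tx))$ is at distance more than $2\eta$ from $\mathbb Z$ for every $t\in[0,1]$ with $f(tx)\in\mathbb S$.

This difference is constant modulo 1 during each visit of the curve to $\mathbb A$. A visit that reaches $\mathbb S$ has length at least $r/4$, so there are at most $4/r$ such visits. For uniform $s$, a given $x$ is therefore bad with probability at most $16\eta/r$. Fix $s$ so that the good set $\mathbb G$ satisfies
$$\mathcal D(\mathbb B\setminus\mathbb G)\le C\lambda/\delta^3.\tag{3}$$
For good $x$, the curve $t\mapsto J(f(tx),z(tx))$ avoids $\mathbb W$. Lift it to $X$ from a fixed lift of $J(0,s)$, and let $\Lambda(x)$ be its endpoint. Then $|\Pi\Lambda(x)-f(x)|=r$.

**Step 3: comparing two good inputs.** Let $x,x'$ be good. Put $F(a,a')=f(ax+a'x')$, and regard $z$ as a function on $\Delta$ in the same way. Call the two sides of $\Delta$ through the origin *radial*.

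By Lemma 1, $\int_\Delta|F^*d\alpha|\le\eta$. Stokes' formula holds for Lipschitz maps on polygons, and gives two facts.

(a) The integral of $F^*\alpha$ around any simple closed polygon in $\Delta$ has modulus at most $\eta$.

(b) The form $dz-F^*\alpha$ vanishes along the radial sides and has total mass at most $\eta$ along the third side.

For (b), apply the formula to subtriangles with apex at the origin.

Let $O$ be a component of the relatively open set $F^{-1}(\mathbb A)$. Around a simple closed polygon in $O$, the integral of $F^*\alpha$ is an integer, so it vanishes by (a). Thus $\theta\circ F$ has a real-valued continuous lift $\theta_O$ on $O$.

Join two points of $O\cap\partial\Delta$ by a simple polygonal arc in $O$ whose interior avoids $\partial\Delta$, and close it along $\partial\Delta$. By (a) and (b),
$$z-\theta_O\ \text{ has oscillation at most }2\eta\text{ on }O\cap\partial\Delta.\tag{4}$$

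The sets $Z_O=O\cap F^{-1}(\mathbb S)$ are compact, and only finitely many are nonempty. For each nonempty one, choose $e_O\in\{0,3\eta\}$ so that the values of $z+e_O-\theta_O$ on $O\cap\partial\Delta$ lie strictly between two consecutive integers. This is possible by (4). If $Z_O$ meets a radial side, goodness allows $e_O=0$, and we make that choice. Set $e_O=0$ when $Z_O$ is empty.

On $\partial\Delta$, define
$$z'=z+e_O\Big(1-\tfrac4r\,|\varrho(F)-r|\Big)\ \text{ on each }O,\qquad z'=z\ \text{ elsewhere}.$$
By Tietze's theorem, $z'-\theta_O$ extends from $Z_O\cap\partial\Delta$ to $Z_O$ without taking an integer value. If that intersection is empty, use the constant $1/2$. A second application extends $z'$ from $\partial\Delta\cup\bigcup_OZ_O$ to $\Delta$. By (2), the map $J(F,z')$ avoids $\mathbb W$ on all of $\Delta$, so it lifts to $X$.

On the radial sides, $z'=z$ at the origin and wherever $F\in\mathbb S$. The linear homotopy from $z$ to $z'$ on these sides therefore avoids $\mathbb W$. It moves each lifted endpoint by at most $6\pi r\eta$. By (b), the image of the third side under $J(F,z')$ has length at most
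$$(1+2+24\pi\eta)\,|x-x'|+2\pi r\eta.$$
Hence $\rho(\Lambda(x),\Lambda(x'))\le4|x-x'|+\delta$.

**Step 4: conclusion.** Lemma 2 and (3) give a 10-tree model with
$$\|f-h\|_{\mathcal D}^2\le C\delta^2+C\lambda/\delta^3\le C\lambda^{2/5}.\qquad\square$$

## D Proof of Theorem 2

We use majority self-correction, in the spirit of Blum et al. (1993). Normalize $L=1$ and $f(0)=0$. Put $b=d\lambda^{1/8}$, $\delta=b/\sqrt d$ and $r=d\sqrt\lambda/2$. We may assume $b$ is below a small absolute constant. Then $2r\le\delta$.

Let $\omega$ and $\xi$ be independent and uniform in $[0,\delta]^d$ and $[-r,r]^d$. For $x\in\mathbb B$, consider the sheet
$$\Sigma_x=\{f(tx)+\omega+s\xi:\ s,t\in[0,1]\}.$$
Each of its projections to a coordinate plane has area at most $\sqrt2r$. Averaging over $\omega$, it meets $\mathbb W$ with probability at most $d^2r/\delta^2$.

Call $x$ *good for $\omega$* if $\Pr_\xi(\Sigma_x\cap\mathbb W\ne\emptyset)\le1/3$. By Markov's inequality, we can fix $\omega$ so that the bad inputs have mass at most $3d^2r/\delta^2\le2b^2$. For good $x$, let $\Lambda(x)$ be the endpoint of the lift of $t\mapsto f(tx)+\omega$ from a fixed lift of $\omega$. Then $|\Pi\Lambda(x)-f(x)|\le b$.

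Let $x,x'$ be good, and let $R$ be the image under $f$ of the triangle with vertices $0,x,x'$. By Lemma 1, each projection of $R$ to a coordinate plane has area at most $\lambda/2$. Since $2r\le\delta$,
$$\Pr_\xi\big((R+\omega+\xi)\cap\mathbb W\ne\emptyset\big)\le\frac{d^2}2\cdot\frac{\lambda/2}{4r^2}=\frac14.$$
So for some $\xi$, the sets $\Sigma_x$, $\Sigma_{x'}$ and $R+\omega+\xi$ all avoid $\mathbb W$.

Consider the path from $f(x)+\omega$ that moves by $\xi$, follows $f([x,x'])+\omega+\xi$, and moves back by $\xi$. The three homotopies just found show that its lift joins $\Lambda(x)$ to $\Lambda(x')$. Its length is at most $|x-x'|+b$. Lemma 2 now gives error at most $Cb^2=Cd^2\lambda^{1/4}$. □

## E Proof of Theorem 3

Let $\epsilon\in(0,1)$ be chosen later. Let $k\ge2$ be a power of two, and put $\delta=1/k$ and $m=k^3$, assuming $m\ge1/\epsilon$. Constants $C,c$ do not depend on $\epsilon$ or $k$. We work on a ball of radius 3 and rescale at the end.

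### E.1 A model of small area dilation

**Curves.** Take a smooth $\beta:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. Let $S(v)=v-\sin(2\pi v)/(2\pi)$. This function fixes the integers, and $S'(v)=2\sin^2\pi v$. For $y\in\mathbb R^k$ and $t\in[0,2]$, put
$$\Gamma_y(t)=\Big(t,\ \frac\delta m\sum_{j=1}^kS(y_j)\,\beta(t/\delta-j+1)\Big).$$

**The prefix tree.** A *word* is an element $a\in\{0,\dots,2m-1\}^k$. Let $P$ consist of pairs $(a,t)$ with $t\in[0,2]$, where $(a,t)$ and $(a',t)$ are identified if $a_j=a'_j$ for all $j\le\min(k,\lceil t/\delta\rceil)$. This is a tree with $2k$ levels of edges of length $\delta$. The map $(a,t)\mapsto\Gamma_a(t)$ is well defined and $C$-Lipschitz on it.

We embed $P$ following Bourgain (1986), with one coordinate for each edge $e$. Let $e$ start at depth $t_e$, and let $p$ have depth $t$. Set $\iota_e(p)=\sqrt{\delta(t-t_e+\delta)}-\delta$ if $p$ lies on or below $e$, and $\iota_e(p)=0$ otherwise. Then $|\iota|\le2$. The squared speed along a branch is at most $\sum_{i\le2k}1/(4i)\le C\log k$. Also,
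$$|\iota(p)-\iota(p')|\ge d_P(p,p')/16.\tag{5}$$

To see (5), let $p$ be the deeper point, and let $v\ge d_P(p,p')/2$ be the length of the arc from the last common ancestor to $p$. This arc uses at most $N=v/\delta+2$ edges. At distance $v'$ along it, at least $\max(1,v'/\delta)$ of their coordinates grow, each at rate at least $1/(2\sqrt N)$. These coordinates of $\iota(p)-\iota(p')$ therefore sum to at least $v\sqrt N/8$. Cauchy–Schwarz gives (5).

**Input paths.** By (5), the points $z_a=\iota(a,2)$ are $1/8$-separated. Choose unit vectors $U_a$ with $\langle U_a,U_{a'}\rangle=e^{-\epsilon^2|a-a'|^2}$. Inputs are triples $(x',x'',\mu)$ with $\mu\in\mathbb R$. Define $\gamma_a$ on $[0,4]$ by
$$\gamma_a(t)=(\iota(a,t),0,-1)\ \ (t\le2),\qquad\gamma_a(3)=(z_a,0,0),\qquad\gamma_a(4)=(0,U_a,1),$$
with linear interpolation on $[2,3]$ and $[3,4]$. These paths lie in the open ball of radius 3.

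**The half-space $\mu\ge0$.** Use the cone of radius 3 over $[0,2m]^k$ with metric $\epsilon|y-y'|$. On the hyperplane $\mu=0$, set $G(x)=(3-48|x-\gamma_a(3)|,\,a)$ within distance $1/16$ of $\gamma_a(3)$, and let $G$ be the apex elsewhere. On $\gamma_a([3,4])$, set $G=(3,a)$.

This map is $C$-Lipschitz. Indeed, two of these segments are at distance at least $c\min(1,\epsilon|a-a'|)$. Also, a point of the hyperplane at distance $D$ from a segment is within $4D$ of its foot. Extend $G=(s,y)$ to the half-space. Where $s>1/2$, we have almost everywhere
$$|\nabla s|\le C,\qquad\|Dy\|\le C/\epsilon.\tag{6}$$

Let $\chi$ be a smooth nondecreasing function equal to 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $\ell_j=\delta+\epsilon^2\sin^2\pi y_j$ for $j\le k$, and $\ell_j=\delta$ for $k<j\le2k$. Define
$$t(s,y)=\delta\sum_{j=1}^{2k}\chi\Big(\frac{s-1-\sum_{i<j}\ell_i}{\ell_j}\Big),\qquad f=\Gamma_y(t(s,y)).$$
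In particular, $f=0$ where $s\le1$.

At most one argument of $\chi$ lies in $(0,1)$, and $Df=0$ if none does. If the $j$th does, then $\sum_{i\le j}\ell_i\le C$. So the $y$-gradients of $\sum_{i<j}\ell_i$ and of $\ell_j$ have norm at most $C\epsilon$. By (6),
$$|\nabla t|\le C\delta/\ell_j\le C.$$
For $j>k$, the second output is locally zero. For $j\le k$, its gradient is a bounded multiple of $\nabla t$ plus a vector of norm at most $C\delta\sin^2(\pi y_j)/(m\epsilon)$. Therefore
$$\sigma_1\le C,\qquad\sigma_1\sigma_2\le\frac{C\delta^2}{m\epsilon^3}=C\epsilon^{-3}k^{-5}.\tag{7}$$

**The half-space $\mu\le0$.** Define a map into $P$ on three sets:

- On $\mu=0$, send a point with $G=(s,a)$ to $(a,t(s,a))$.
- On $\gamma_a([2,3])$, take the value $(a,2)$.
- On the embedded tree, use $\iota^{-1}$.

This map is $C$-Lipschitz, by (5) and because the segments are separated and orthogonal to both hyperplanes $\mu=0$ and $\mu=-1$. Extend it to the half-space, and define $f$ by composing with $(a,t)\mapsto\Gamma_a(t)$. Here $\sigma_2=0$ almost everywhere.

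The two definitions agree on $\mu=0$, and
$$f(\gamma_a(t))=\Gamma_a(\min(t,2)).$$

### E.2 From small area to small angle

The *lamination hull* of a set of matrices is obtained by repeatedly adding segments whose endpoints differ by a matrix of rank one. We use the following result (Müller & Šverák, 2003, Theorem 3.1, applied after piecewise affine interpolation).

> Let $\mathbb U$ be a bounded open set of matrices. Let $f$ be $C^1$ on a bounded open set $\Omega$, with Jacobians in a compact subset of the lamination hull of $\mathbb U$. Then $f$ can be approximated, within any positive continuous tolerance on $\Omega$, by a locally Lipschitz map whose Jacobian lies in $\mathbb U$ almost everywhere.

Take $\Omega=\{|x|<3,\ \mu>0,\ s>1/2\}$. Mollify $(s,y)$ on $\Omega$ using a partition of unity, with a small tolerance tending to zero at $\partial\Omega$. This preserves (6) and (7) up to constants and makes $f$ smooth on $\Omega$. After division by an absolute constant, the rows of its Jacobian satisfy $|r_1|,|r_2|\le1$ and $|r_1\wedge r_2|\le\kappa:=C\epsilon^{-3}k^{-5}$.

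Let $\mathbb U$ consist of the matrices whose rows have norms in $(1/2,6)$ and wedge product of norm less than $2\kappa$. Split $r_2$ into $r_2'=r_2\pm3e$, where $e$ is a unit vector parallel to $r_1$ (arbitrary if $r_1=0$). Then split $r_1$ into $r_1\pm r_2'$. Both splittings have rank one and preserve the wedge product, and all four resulting matrices lie in $\mathbb U$.

The quoted result therefore applies, again with a tolerance vanishing at $\partial\Omega$. The rows of a matrix in $\mathbb U$ make an angle with sine at most $8\kappa$. Outside $\Omega$, the rank is at most one almost everywhere. Undoing the division, we conclude that $f$ is a uniform limit of $C_0$-Lipschitz pairs with
$$\sqrt{1-\tau}\le C\epsilon^{-3}k^{-5},\tag{8}$$
where $C_0\ge1$ is absolute. We now fix $\epsilon=1/(3C_0K)$.

### E.3 No tree model is close

Let $\mathcal D$ be the law of $\gamma_a(t)$, where $a$ is a uniform word and $t$ is, with equal probability, either 4 or uniform in $[0,4]$. Let $h=g\circ\phi$ be a $C_0K$-tree model, and put $E=\|f-h\|^2_{\mathcal D}$. We prove
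$$E\ge c_K\,\delta^2/\log k.\tag{9}$$
The error $e_a(t)=|f-h|(\gamma_a(t))$ is $M$-Lipschitz with $M=CK\sqrt{\log k}\ge1$. Put $\eta=ME/\delta^2$. We may assume $\eta$ is below a small absolute constant, since otherwise (9) holds.

**Labels.** Let $o=\phi(\gamma_a(0))$, which does not depend on $a$, and let $t_j=(j-\frac12)\delta$ for $j\le k$. For $p\in T$, let $q_j(p)$ be the first point of the arc $[o,p]$ at which $g_1\ge t_j$, or a null symbol if there is none. If a path on which $g_1>t_j$ joins $p$ to $p'$, it contains the median of $o,p,p'$. In that case
$$q_j(p)=q_j(p').\tag{10}$$

The *$j$-label* of a word $a$ is $q_j(\phi(\gamma_a(4)))$. Call $a$ *bad* if $e_a(4)\ge1/2$, so that $\Pr(a\text{ is bad})\le8E$.

If $|a-a'|=1$, then $\phi(\gamma_a(4))$ and $\phi(\gamma_{a'}(4))$ are within $C_0K\sqrt2\epsilon<1/2$. If $a$ is not bad, then $g_1>1$ on the arc between them. By (10), *adjacent words with different $j$-labels are both bad*.

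**Labels are nearly determined by prefixes.** For $0\le\nu<k$, call $a$ *$(j,\nu)$-clean* if
$$e_a(t)\le\big((\nu+1)\delta+|t-t_j|\big)/100\quad\text{for all }t\in[0,4].$$
Let $\theta_{j,\nu}$ be the probability that this fails.

Suppose it fails at $t$, and put $v=(\nu+1)\delta+|t-t_j|$. Then $e_a\ge v/200$ on an interval of length $v/(200M)$ next to $t$. Extending $e_a$ by zero, the average of $e_a^2$ over $[t_j-2v,t_j+2v]$ is at least $c(\nu+1)^2\delta^2/M$. This interval contains $[(j-1)\delta,j\delta]$. The weak $(1,1)$ inequality for the uncentered maximal function therefore gives
$$\sum_j\theta_{j,\nu}\le\frac{Ck\eta}{(\nu+1)^2}.\tag{11}$$

Since $|\min(t,2)-t_j|\ge|t-t_j|/4$ on $[0,4]$, cleanliness has two consequences.

(i) If $a$ is $(j,\nu)$-clean, then $g_1>t_j$ along $\phi\circ\gamma_a$ from time $(j+\nu)\delta$ onwards. By (10), its $j$-label equals $q_j(\phi(\gamma_a((j+\nu)\delta)))$. This *prefix label* depends only on $a_1,\dots,a_{j+\nu}$.

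(ii) If $a$ is $(j,0)$-clean, then $g_1(o)<t_j$, so its $j$-label is a point $q$ with $g_1(q)=t_j$. The path $\phi\circ\gamma_a$ visits $q$ at some time $t$, and cleanliness forces $|t-t_j|\le\delta/24$. Hence $|g_2(q)-\delta a_j/m|\le\delta/96$. Two such words whose $j$th letters differ by $m$ thus have different $j$-labels.

**Finding bad words.** Let $u$ be uniform in $\{0,\dots,m-1\}$ and independent of $a$. Vary the $j$th letter of $a$ over $[u,u+m]$, and bisect this interval repeatedly. Keep the left half if its endpoints have different $j$-labels, and the right half otherwise. The search ends at an interval $[v,v+1]$ and does not depend on $a_j$.

Let $X_j$ indicate that the initial endpoints have different labels and $a_j=v$. If $X_j=1$, then $a$ is bad. Replacing $a_j$ by $u+v'$, for any fixed integer $0\le v'\le m$, gives a word with density at most 2 relative to the uniform law. By (ii) and (11),
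$$\sum_j\mathbb EX_j\ge\sum_j\frac{1-4\theta_{j,0}}{2m}\ge\frac k{4m}.\tag{12}$$

**Bounding overlaps.** Fix $j<l$, put $\nu=l-1-j$, and let $0\le i\le\log_2m$. Run $i$ steps of the same search using the prefix labels of (i), and call the result $I$. This interval depends on neither $a_j$ nor $a_l$.

The first $i$ steps inspect only points among $2^i+1$ fixed translates of $u$. So the two searches disagree in these steps with probability at most $4\cdot2^i\theta_{j,\nu}$. This event does not depend on $a_j$.

If $X_j=X_l=1$, then either the searches disagree or $a_j\in I$. In the first case, condition on everything except $a_j$: at most one value of $a_j$ gives $X_j=1$. In the second, condition on everything except $a_l$: at most one value of $a_l$ gives $X_l=1$. Since $\Pr(a_j\in I)\le2^{-i}$,
$$\mathbb EX_jX_l\le\min_i\frac{4\cdot2^i\theta_{j,\nu}+2^{-i}}{2m}\le\frac Cm\Big(\sqrt{\theta_{j,\nu}}+\frac1m\Big).$$
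By (11) and Cauchy–Schwarz, $\sum_j\sqrt{\theta_{j,\nu}}\le Ck/(\nu+1)$. Summing over $\nu$ and adding the diagonal terms gives
$$\mathbb E\Big(\sum_jX_j\Big)^2\le\frac{Ck\log k}m.$$
Together with (12), the second moment method yields
$$8E\ge\Pr\Big(\sum_jX_j>0\Big)\ge\frac{ck}{m\log k}=\frac{c\,\delta^2}{\log k}.$$
This proves (9).

Finally, take the least admissible $k$ for which the right side of (8) is at most $\lambda$. Then $k\le C_K\lambda^{-1/5}$. A sufficiently close approximant from E.2 satisfies (9) with half the constant, for every $h$. Dividing inputs by 3 and outputs by $3C_0$ completes the proof. □

## F Proof of Proposition 2

Parametrize the closed polygon through the standard basis vectors of $\mathbb R^n$ by $y\in\mathbb R/n\mathbb Z$. Points with parameters $y,y'$ are at distance at least $c\min(1,\operatorname{dist}(y,y'))$. So $y\mapsto(1,y)$ is a $C$-Lipschitz map from the polygon to the unit cone over $\mathbb R/n\mathbb Z$.

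Extend it to a map $(s,y)$ on $\mathbb B$, and put $f=c\,s\,e^{2\pi iy/n}$. Where $s>0$, we have $|\nabla s|\le C$ and $s|\nabla y|\le C$. Thus $f$ is 1-Lipschitz for small $c$, and $\kappa_f\le C/n$.

Along the polygon, $f$ traverses the circle of radius $c$ once. If $|f-h|<c$ everywhere, then $h$ also winds once about the origin. This is impossible for a tree model, because a loop in a tree contracts within its own image. □
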